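\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\EndOfProof}{\hfill\ensuremath{\Box}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Mixing Threshold at Critical Load\\ in Large Loss Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Measurement-based optimization of a loss network is efficient only if the network forgets its state quickly. We determine up to which load this is guaranteed for networks with large capacities and sparse, but otherwise arbitrary, fixed routing. If no link is offered more than its capacity plus a multiple of its square root, then the relaxation time is at most $1+o(1)$ mean holding times as the capacities grow, uniformly in the number of links and routes. Consequently, the online gradient algorithm converges in polynomial time, and the normalization constant can be approximated in polynomial time. For every fixed percentage of overload, on the other hand, there are sparse networks with arbitrarily large capacities whose relaxation time is exponential in their size, and approximating the normalization constant is NP-hard. The proof represents the stationary distribution as a log-concave measure with a dilute gas of defects.
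\end{abstract}

\section{Introduction}

Loss networks describe systems in which a customer needs several resources at once and leaves if one of them is unavailable \cite{Kelly91,ZZ}. Their stationary distribution has a product form, but computing its normalization constant is intractable in general \cite{LMK}.

Sanders, Borst and van Leeuwaarden \cite{SBL}, extending an approach of Jiang and Walrand \cite{JW}, proposed to avoid this computation by running a gradient algorithm on measurements of the network itself. They proved almost-sure convergence, and asked how the speed of convergence is related to mixing times. Their estimates, like those for loss networks in \cite{ShahShin}, deteriorate exponentially with the size of the network. Since a network can be simulated, measurements cannot be efficient where computation is hard. The underlying question is therefore which loss networks reach equilibrium quickly.

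We study this question for networks with large capacities \cite{Kelly86}. The case of most interest is \emph{critical load}, where the traffic offered to a link differs from its capacity by the order of the square root of that capacity. This is where square-root dimensioning places a network, since it combines high utilization with little blocking. Hunt and Kelly \cite{HK} analyzed the stationary distribution in this regime for a fixed topology. A limit theorem for fixed topology, however, does not exclude phase transitions in networks with a given capacity and ever more links.

We show that critical load is the threshold. Up to and including it, a sparse network with large capacities relaxes essentially as fast as a collection of independent infinite-server queues. How large the capacities must be does not depend on the size of the network. At every load above one, there are sparse networks that relax exponentially slowly, however large the capacities.

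The positive result originates in convexity. For large capacities, the stationary distribution resembles a Gaussian measure restricted to a polytope, and such a measure satisfies a Poincar\'e inequality in every dimension \cite{BL}. The difficulty is that the resemblance fails at a small but positive fraction of the links, so that the two measures are far apart when the network is large. We therefore condition on the places where it fails, which we call defects. The remaining continuous variables are exactly log-concave. We then use their Poincar\'e inequality a second time, to show that the defects interact weakly.

Rates of convergence for a single link are well understood \cite{FRT}. For networks, related results come from approximate counting. Methods based on the local lemma, such as \cite{Moitra}, need every constraint to be violated with small probability under the product measure. At critical load, this probability is about one half, and it may be close to one. Kannan and Vempala \cite{KV} sample lattice points by rounding a continuous sample, provided that the polytope is large compared with its dimension. Morris and Sinclair \cite{MS} treat a fixed number of knapsack constraints. The results on $b$-matchings in \cite{CG,CCZ} concern variables that occur in two constraints.

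The closest general criterion for a spectral gap is the Bochner-type condition of Boudou et al.\ \cite{BCDP} and Kondratiev et al.\ \cite{KKO}, recently developed for downward closed set families in \cite{CCCYZ,GJMPPS}. It has to hold in every state, and for large capacities it typically fails in states where two links of a route are almost full. We apply it to the defects instead of the customers. Birth-and-death dynamics for clusters of defects appear in \cite{FFG,CGGPSV}, where clusters interact only by exclusion. Ours interact at all distances. Our counting of repair sequences is inspired by the algorithmic local lemma \cite{MT,AI}.

We describe the model and state the main results in \S\ref{sec:model}. Applications to online optimization and to computation follow in \S\ref{sec:applications}. We prove fast relaxation in \S\ref{sec:proof}, by first reducing it to three estimates and then establishing these. Overloaded networks are treated in \S\ref{sec:overload}.

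\section{Model description}
\label{sec:model}

Inequalities between vectors are meant component-wise, and a scalar added to a vector is added to every component. We write $e_k$ for the $k$-th unit vector, $\|\cdot\|$ for the Euclidean norm, $x_A$ for the components of $x$ in a set $A$, and $x_{-k}$ for all components other than $x_k$.

\subsection{Loss networks}

Consider $L$ links with integer capacities $c_l$ and $K$ customer classes. A class-$k$ customer needs $B_{l,k}\in\{0,1,2,\dots\}$ units of capacity on link $l$. These customers arrive as a Poisson process of rate $\rho_k$, are lost if they do not fit, and otherwise stay for an exponential time with unit mean. The vector $X(t)$ of numbers of customers is a reversible Markov process on $\Omega=\{x\in\mathbb{N}^K: Bx\le c\}$, with stationary distribution
\begin{equation}
\pi(x)=\frac{1}{Z}\prod_{k=1}^K\frac{\rho_k^{x_k}}{x_k!}.
\end{equation}
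Given $X_{-k}$, the stationary variable $X_k$ is Poisson, truncated from above.

The Dirichlet form is $\cE(f)=\sum_k\cE_k(f)$, where
\[
\cE_k(f)=\rho_k\sum_{x:\,x+e_k\in\Omega}\pi(x)\bigl(f(x+e_k)-f(x)\bigr)^2 .
\]
The \emph{relaxation time} $\trel$, the inverse of the spectral gap, is the smallest number such that $\Var_\pi f\le\trel\,\cE(f)$ for all $f$.

\begin{definition}
For positive integers $D$ and $N$, a \emph{$(D,N)$-network} is a loss network in which all row and column sums of $B$ lie between $1$ and $D$, and in which $N\le\rho\le DN$ and $c\le DN$.
\end{definition}

Thus $D$ bounds the local complexity and $N$ is the scale of the traffic. No relation between $K$ and $N$ is imposed.

\subsection{Online gradient algorithm}

Let $r=\ln\rho$, and let $m(r)=\E_\pi X$ be the vector of carried traffic. Given a target $\gamma$, the algorithm of \cite{SBL} minimizes the convex function $\ln Z-\gamma^{\mathrm T}r$, whose gradient is $m(r)-\gamma$, over a box $\cR$. At times $0=t^{[0]}<t^{[1]}<\dots$ it sets
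\begin{equation}
\label{eq:algorithm}
R^{[n]}=\bigl[R^{[n-1]}-a^{[n]}(\hat X^{[n]}-\gamma)\bigr]^{\cR}.
\end{equation}
Here $[\cdot]^{\cR}$ is the projection onto $\cR$, and $\hat X^{[n]}$ is the time average of $X$ over $[t^{[n-1]},t^{[n]}]$. During this period the network runs with parameters $R^{[n-1]}$.

\subsection{Main results}

Our load condition is that, for some fixed $\beta\ge0$,
\begin{equation}
\label{eq:load}
B\rho\le c+\beta\sqrt N .
\end{equation}

\begin{theorem}
\label{thm:main}
For all $D$, $\beta\ge0$ and $\varepsilon>0$ there exists $N_0$ such that every $(D,N)$-network that satisfies \eqref{eq:load} and $N\ge N_0$ has
\[
\trel\le1+\varepsilon .
\]
\end{theorem}

\begin{theorem}
\label{thm:overload}
For every $\varepsilon\in(0,1]$ there exist $D$ and $\kappa>0$ such that the following holds for each $N\ge2/\varepsilon$. Among the $(D,N)$-networks with $B_{l,k}\in\{0,1\}$ and $B\rho\le(1+\varepsilon)c$,

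\textnormal{(i)} there are networks with arbitrarily large $K$ for which $\trel\ge e^{\kappa K}/N$, and

\textnormal{(ii)} it is NP-hard to approximate $Z$ within a factor $e^{\kappa K}$.
\end{theorem}

Condition \eqref{eq:load} can be checked link by link, and allows any mixture of critical and underloaded links. Theorem~\ref{thm:main} makes no assumption on the rank of $B$ or on the geometry of the network. The constant one is optimal: if classes $1$ and $2$ have the same requirements, then $x_1/\rho_1-x_2/\rho_2$ is an eigenfunction of the generator with eigenvalue $-1$. If class $k$ has offered traffic $\rho_k$ and mean holding time $1/\mu_k\le1$, then $\cE_k$ is multiplied by $\mu_k$, and the theorem remains valid.

Some lower bound on the capacities is necessary. The hard-core model with fugacity $1/2$ is a loss network with unit capacities at load one, and it mixes exponentially slowly on random bipartite graphs of large degree \cite{MWW}. Note also the order of the quantifiers in Theorem~\ref{thm:overload}: our examples need larger $D$ as the overload decreases.

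Theorem~\ref{thm:main} also bounds the mixing time. Since $Z\le\exp\sum_k\rho_k$ and $x_k\le DN$, every state has $\ln(1/\pi(x))\le KDN(1+\ln D)\le D^2KN$. If $\trel\le2$, the standard spectral bound \cite{LPW} therefore gives, for every initial state,
\begin{equation}
\label{eq:mixing}
\|\PP[X(t)\in\cdot\,]-\pi\|_{\mathrm{var}}\le e^{(D^2KN-t)/2}.
\end{equation}

\section{Example applications}
\label{sec:applications}

From now on, $C$ denotes a positive constant that depends only on $D$ and $\beta$ and may change from line to line. In this section, $N$ is assumed to exceed such a constant.

\subsection{Attaining target carried traffic}

The next result is proved in Appendix~\ref{app:online}. Its geometrically growing observation periods correspond to the growing batch sizes of \cite{FS}.

\begin{theorem}
\label{thm:online}
Suppose that every $r\in\cR$ gives a $(D,N)$-network satisfying \eqref{eq:load}, and that $m(\ropt)=\gamma$ for some $\ropt\in\cR$. There is a $\chi>0$, depending only on $D$ and $\beta$, such that algorithm \eqref{eq:algorithm} with $a^{[n]}=1/(2DN)$ and $t^{[n]}-t^{[n-1]}=e^{\chi n/4}$ satisfies
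\[
\frac{\E\|R^{[n]}-\ropt\|^2}{K}\le\frac{C}{Nt^{[n]}}+C\Bigl(\frac{KN+\ln t^{[n]}}{t^{[n]}}\Bigr)^2
\]
for all $n\ge1$, all $X(0)\in\Omega$ and all $R^{[0]}\in\cR$.
\end{theorem}

After a polynomial time, the mean square error per class is thus $O(1/(Nt))$. This is also the order of the error in estimating $\ln\rho_k$ from an isolated Poisson stream observed for time $t$. The following lemma, proved in Appendix~\ref{app:target}, gives a sufficient condition in terms of the target alone.

\begin{lemma}
\label{lem:target}
Let $B$ and $c$ be as in a $(D,N)$-network. If $\gamma\ge N$ and $B\gamma\le c-3D^4\sqrt N$, then the box $\gamma\le e^r\le\gamma+3D^3\sqrt N$ satisfies the assumptions of Theorem~\ref{thm:online} with $\beta=0$.
\end{lemma}

\subsection{Computing the normalization constant}

\begin{theorem}
\label{thm:count}
Fix $D$ and $\beta$. For $(D,N)$-networks that satisfy \eqref{eq:load}, a randomized algorithm approximates $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length, $N$ and $1/\varepsilon$.
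\end{theorem}

To see this, give every class a private link of capacity $DN$, on which it needs one unit. This does not change $\Omega$. Let $Z_i$ be the normalization constant of the network that consists of the private links and the first $i$ original links. All these networks are $(D+1,N)$-networks satisfying \eqref{eq:load}, and $Z_0$ is an explicit product.

The ratio $Z_i/Z_{i-1}$ is the stationary probability, in network $i-1$, that the constraint of link $i$ holds. It is at least $1/C$, because each of the at most $D$ classes on that link satisfies $X_k\le\rho_k-\beta\sqrt N$ with probability at least $1/C$, whatever the values of the other classes. By \eqref{eq:mixing}, simulation produces nearly stationary samples in polynomial time. Estimating each of the $L\le DK$ ratios to relative accuracy $\varepsilon/(4L)$ proves the theorem. \EndOfProof

Together with Theorem~\ref{thm:overload}(ii), this places a computational threshold at load one.

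\section{Relaxation proof}
\label{sec:proof}

We now prove Theorem~\ref{thm:main}. Fix $\theta\in(0,1/2)$ and $f:\Omega\to\mathbb{R}$. We will show that $\Var_\pi f\le(1+C\theta)\cE(f)$ for large $N$. In \S\ref{sec:conditions} we construct the defects and derive this inequality from three estimates, which we prove in \S\ref{sec:evaluating}.

The construction uses numbers
\[
M\ge2,\quad M_1=\beta+D^2(M+1)+1,\quad M_2\ge M_1+2
\]
and $\eta\in(0,1)$. They are chosen in this order and depend only on $D$, $\beta$ and $\theta$. The constants $C$ do not depend on them. We take $N$ large last, and $o(1)$ denotes a quantity that vanishes as $N\to\infty$, uniformly in the network and in $f$.

\subsection{Conditions for fast relaxation}
\label{sec:conditions}

We identify a link with the set of classes that use it. Two classes are \emph{neighbors} if they share a link, and distances refer to the resulting graph. For a set $S$ of classes, $S^+$ and $S^{++}$ are the sets of classes within distance one and two of $S$. Note that $|\{k\}^+|\le D^2$.

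\subsubsection{Continuous coordinates}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $p_k$ be the Poisson distribution with mean $\rho_k$. Define thresholds $t_{k,y}$ by $\Phi(t_{k,y})=p_k(0)+\dots+p_k(y)$, and put $h=N^{-1/4}$.

Under the \emph{free law} $P_k$ of $\omega_k=(u_k,v_k)$, the variable $u_k$ is standard normal, and $v_k-u_k$ is independent of $u_k$ and uniform on $(-h,h)$. Then
\[
x_k=|\{y\ge0:t_{k,y}<u_k\}|
\]
has distribution $p_k$. Let $\PP$ be the product of the free laws, conditioned on $Bx\le c$. Under $\PP$ the vector $x$ has distribution $\pi$, and we regard $f$ as a function of the configuration $\omega$.

The free density $\psi$ of $v_k$ satisfies $(\ln\psi)'(v)=-\E[u_k|v_k=v]$ and $(\ln\psi)''(v)=\Var[u_k|v_k=v]-1$, with moments taken under $P_k$. Hence
\begin{equation}
\label{eq:psi}
|(\ln\psi)'(v)|\le|v|+1,\qquad(\ln\psi)''(v)\le-(1-h^2).
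\end{equation}

Put $\bar x_k=(x_k-\rho_k)/\sqrt{\rho_k}$ and define the affine functions
\[
s_l(v)=\frac{1}{\sqrt N}\Bigl(c_l-\sum_kB_{l,k}(\rho_k+\sqrt{\rho_k}\,v_k)\Bigr).
\]
The constraint of link $l$ reads $s_l(\bar x)\ge0$. By \eqref{eq:load}, $s_l(0)\ge-\beta$. The nonzero coefficients $B_{l,k}\sqrt{\rho_k/N}$ of $s_l$ are at least one and sum to at most $D^2$. By the central limit theorem, for large $N$,
\begin{equation}
\label{eq:linear}
|\bar x_k-v_k|\le\eta/D^2\quad\text{whenever }|v_k|\le M_2 .
\end{equation}

\subsubsection{Flaws and defects}

Call class $k$ \emph{high} if $v_k>M$ and \emph{low} if $v_k<-M_2$. Call link $l$ \emph{tight} if $s_l(v)<\eta$. These are the three kinds of \emph{flaw}. The support of a flaw is the class or link concerned. We will use two facts.

(F1) If link $l$ contains no high or low class, then $|s_l(\bar x)-s_l(v)|\le\eta$. In particular, its constraint holds if it is not tight.

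(F2) If link $l$ contains no high class, and contains a class with $v_k\le-M_1$, then it is not tight and its constraint holds.

The first fact follows from \eqref{eq:linear}. For the second, note that $s_l(v)\ge-\beta+M_1-D^2M\ge1$. Moreover, \eqref{eq:linear} and the monotonicity of $x_j$ in $u_j$ give $\bar x_k\le1-M_1$ and $\bar x_j\le M+1$ for all $j\in l$, so that $s_l(\bar x)\ge0$.

A class is \emph{bad} if it lies in the support of a flaw. Call a nonempty set of classes \emph{linked} if it is connected when classes at distance at most three are joined. The \emph{clusters} of $\omega$ are its maximal linked sets of bad classes. Each cluster $S$ gives a \emph{defect} $\alpha=(S,\omega_{S^+})$, and $\Xi(\omega)$ denotes the set of defects of $\omega$.

The possible defects are the pairs $(S,\omega_{S^+})$ such that $S$ is linked, the constraints of all links contained in $S^+$ hold, and the supports of the flaws contained in $S^+$ have union $S$. We write $\int\cdot\,d\alpha$ for summation over $S$ and integration of $\omega_{S^+}$ under the free law, and $S_\alpha$ for the cluster of $\alpha$. Defects are \emph{compatible} if their clusters are at distance at least four.

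Let $\Xi$ be a set of pairwise compatible defects, and call the classes outside $\bigcup_{\alpha\in\Xi}S_\alpha^+$ \emph{free}. Every link either lies within one set $S_\alpha^+$ or contains a free class. In the second case it meets none of the sets $S_\alpha$. A configuration therefore has defect set $\Xi$ precisely when it takes the prescribed values on the sets $S_\alpha^+$ and
\begin{equation}
\label{eq:polytope}
\begin{aligned}
-M_2\le v_k\le M&\quad\text{for all free $k$},\\
s_l(v)\ge\eta&\quad\text{for all $l$ containing a free class}.
\end{aligned}
\end{equation}
By (F1), these conditions imply all remaining capacity constraints. Hence the conditional law $\PP^\Xi$ given the defect set is the free law of the free classes, conditioned on \eqref{eq:polytope}. This is a convex condition that involves only $v$.

For a set $A$ of classes, let $Q_A$ be the probability that no flaw meets $A$ when $\omega_A$ is drawn from the free law and the other coordinates are fixed. It depends only on the $v_j$ with $j\in A^+\setminus A$. By (F2), it is positive when these are at most $M$. The density $z(\Xi)$ of the defect set is proportional to $Q_A$, with $A$ the set of free classes, and is therefore positive.

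Define $b_\alpha=z(\Xi+\alpha)/z(\Xi)$ and $b_{\alpha\alpha'}=z(\Xi+\alpha+\alpha')/z(\Xi)$, where $z=0$ for incompatible defects. Integrals over defects will run over those compatible with $\Xi$. By the definition of a density,
\begin{equation}
\label{eq:mecke}
\E\sum_{\alpha\in\Xi}H(\alpha,\Xi-\alpha)=\E\int b_\alpha H(\alpha,\Xi)\,d\alpha .
\end{equation}

For a defect $\alpha$ with cluster $S$ that is compatible with $\Xi$, all classes in $S^{++}$ are free. Put
\[
W_\alpha=Q_{S^{++}\setminus S^+}\big/Q_{S^{++}},
\]
where the numerator uses the values of $\alpha$ on $S^+$. This is a function of the $v_j$ with $\dist(j,S)=3$. The conditions in \eqref{eq:polytope} that do not involve $S^{++}$ are the same for $\Xi$ and $\Xi+\alpha$. Integrating out $S^{++}$ thus shows that
\begin{equation}
\label{eq:weight}
b_\alpha\,\E^{\Xi+\alpha}H=\E^\Xi[W_\alpha H]
\end{equation}
for every $H$ that does not depend on $\omega_{S^{++}}$. In particular, $b_\alpha=\E^\Xi W_\alpha$. Taking $H=W_{\alpha'}$ gives
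\begin{equation}
\label{eq:far}
b_{\alpha\alpha'}=\E^\Xi[W_\alpha W_{\alpha'}]\quad\text{if }\dist(S_\alpha,S_{\alpha'})\ge6 .
\end{equation}

\subsubsection{Three estimates}

The following lemmas hold for all sufficiently large $M$, for suitable $M_2$ and $\eta$, and then for all sufficiently large $N$. Statements about $\Xi$ are meant almost surely. The first lemma concerns the free classes.

\begin{lemma}
\label{lem:convex}
There are functions $\Gamma_k(\omega)\ge0$ with $\E\Gamma_k\le(1+\theta)\cE_k(f)$ such that, for every $\Xi$ and every set $A$ of free classes,
\[
\E^\Xi\bigl(f-\E^\Xi[f|\omega_{A^c}]\bigr)^2\le\sum_{k\in A}\E^\Xi\Gamma_k .
\]
\end{lemma}

The second says that defects are rare and cheap to remove. Let $q=e^{-M/(2D^2)}$. At most $C^j$ linked sets of size $j$ come within distance five of a given class. Summing over linked sets, we therefore have, for large $M$,
\begin{equation}
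\label{eq:sigma}
\sigma:=\max_k\sum_{S:\,\dist(k,S)\le5}|S|\,q^{|S|}\le Cq\le\theta .
\end{equation}

\begin{lemma}
\label{lem:repair}
For each cluster $S$ of $\omega$ there is a random configuration $\omega^S$, which agrees with $\omega$ outside $S$ and whose defects are the other defects of $\omega$, such that

\textnormal{(i)} $\E\bigl[\ind{S\text{ is a cluster}}H(\omega^S)\bigr]\le q^{|S|}\,\E H$ for all $S$ and $H\ge0$,

\textnormal{(ii)} $\E\sum_{\text{clusters }S}\bigl(f(\omega)-f(\omega^S)\bigr)^2\le C\theta\,\cE(f)$.
\end{lemma}

The third says that defects interact weakly.

\begin{lemma}
\label{lem:weak}
For every $\Xi$ and every bounded function $g$ on the defects, both
\[
\Var^\Xi\!\int g_\alpha W_\alpha\,d\alpha\quad\text{and}\quad\iint(b_{\alpha\alpha'}-b_\alpha b_{\alpha'})g_\alpha g_{\alpha'}\,d\alpha\,d\alpha'
\]
are at most $\theta\int b_\alpha g_\alpha^2\,d\alpha$.
\end{lemma}

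The second bound in Lemma~\ref{lem:weak} is the criterion of \cite{BCDP,KKO}. It has the following consequence, whose short proof we reproduce in Appendix~\ref{app:bochner}.

\begin{lemma}
\label{lem:bochner}
Every bounded function $F$ of the defect set satisfies
$\Var F\le2\,\E\int b_\alpha\bigl(F(\Xi+\alpha)-F(\Xi)\bigr)^2d\alpha$.
\end{lemma}

\subsubsection{Combining the estimates}

Let $F(\Xi)=\E^\Xi f$, so that $\Var_\pi f=\E\Var^\Xi f+\Var F$. Lemma~\ref{lem:convex}, with $A$ the set of all free classes, gives
\begin{equation}
\label{eq:inner}
\E\Var^\Xi f\le(1+\theta)\cE(f).
\end{equation}
It remains to show that $\Var F\le C\theta\cE(f)$.

For $S$ at distance at least four from the clusters of $\Xi$, let $f_{\Xi,S}$ be the conditional expectation of $f$ under $\PP^\Xi$ given the coordinates outside $S^{++}$. By \eqref{eq:weight},
\[
F(\Xi+\alpha)-F(\Xi)=\E^{\Xi+\alpha}[f-f_{\Xi,S_\alpha}]+g_\alpha,
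\]
where $g_\alpha=\Cov^\Xi(f,W_\alpha)/b_\alpha$ is bounded by $2\max|f|$.

Consider $g_\alpha$ first, and let $J=\int b_\alpha g_\alpha^2\,d\alpha$. Lemma~\ref{lem:weak} gives
\[
J=\Cov^\Xi\Bigl(f,\int g_\alpha W_\alpha\,d\alpha\Bigr)\le\bigl(\theta J\,\Var^\Xi f\bigr)^{1/2}.
\]
Hence $J\le\theta\Var^\Xi f$, and $\E J\le2\theta\cE(f)$ by \eqref{eq:inner}.

For the other term, define $H_S(\omega)=(f(\omega)-f_{\Xi(\omega),S}(\omega))^2$ if $S$ is at distance at least four from all clusters of $\omega$, and $H_S=0$ otherwise. Note that $f_{\Xi,S}$ takes the same value at $\omega$ and at $\omega^S$. Jensen's inequality and \eqref{eq:mecke} therefore give
\begin{align*}
&\E\int b_\alpha\bigl(\E^{\Xi+\alpha}[f-f_{\Xi,S_\alpha}]\bigr)^2d\alpha\\
&\quad\le2\,\E\sum_{\text{clusters }S}\Bigl(\bigl(f(\omega)-f(\omega^S)\bigr)^2+H_S(\omega^S)\Bigr)\\
&\quad\le C\theta\cE(f)+2\sum_Sq^{|S|}\,\E H_S,
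\end{align*}
where the last step is Lemma~\ref{lem:repair}. By Lemma~\ref{lem:convex}, $\E H_S\le2\sum_{k\in S^{++}}\cE_k(f)$, so the last sum is at most $2\sigma\cE(f)$. Lemma~\ref{lem:bochner} now yields $\Var F\le C\theta\cE(f)$. Since $\theta$ was arbitrary, Theorem~\ref{thm:main} follows. \EndOfProof

\subsection{Evaluating the conditions}
\label{sec:evaluating}

\subsubsection{Convexity}

We begin with Lemma~\ref{lem:convex}. For thresholds in $[-M_2-1,M_2+1]$, the local limit theorem gives
\begin{equation}
\label{eq:llt}
\begin{aligned}
\varphi(t_{k,y})&=(1+o(1))\sqrt{\rho_k}\,p_k(y),\\
t_{k,y+1}-t_{k,y}&=(1+o(1))/\sqrt{\rho_k}.
\end{aligned}
\end{equation}
Let $I_k=\{y:|t_{k,y}-v_k|<h\}$. Since $h\sqrt{\rho_k}\to\infty$, we have $|I_k|=(1+o(1))2h\sqrt{\rho_k}$ for $|v_k|\le M_2$. Let $d_k(y)=f(y+1,x_{-k})-f(y,x_{-k})$ if $(y+1,x_{-k})\in\Omega$, and $d_k(y)=0$ otherwise. Define
\[
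G_k(\omega)=\ind{|v_k|\le M_2}\,\frac{\sqrt{\rho_k}}{2h}\sum_{y\in I_k}d_k(y)^2 .
\]
By \eqref{eq:llt}, the free probability that $y\in I_k$ and $|v_k|\le M_2$ is at most $(1+o(1))2h\sqrt{\rho_k}\,p_k(y)$. Write $\E G_k$ as an integral under the free law, and drop the indicator of $Bx\le c$ from the integrand. This gives
\[
\E G_k\le(1+o(1))\cE_k(f).
\]

Now work under $\PP^\Xi$ and fix $\omega_{A^c}$. Given $v_A$, the variables $u_k$, $k\in A$, are independent, and $u_k$ is standard normal conditioned on $|u_k-v_k|<h$. All values of $x$ that can arise in this way lie in $\Omega$. Tensorization of the variance and the Cauchy--Schwarz inequality give
\begin{align*}
\Var[f|v_A]&\le\sum_{k\in A}|I_k|\sum_{y\in I_k}\E[d_k(y)^2|v_A]\\
&\le5h^2\sum_{k\in A}\E[G_k|v_A].
\end{align*}

Next let $\bar f(v_A)=\E[f|v_A]$, a Lipschitz function. For $y\in I_k$, the derivative in $v_k$ of the conditional probability that $u_k>t_{k,y}$ is a convex combination of the two numbers
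\[
\frac{\varphi(v_k\pm h)}{\Phi(v_k+h)-\Phi(v_k-h)}=\frac{1+o(1)}{2h}.
\]
Almost everywhere, therefore,
\[
|\partial_k\bar f|\le\frac{1+o(1)}{2h}\sum_{y\in I_k}\E\bigl[|d_k(y)|\bigm|v_A\bigr],
\]
and so $(\partial_k\bar f)^2\le(1+o(1))\E[G_k|v_A]$.

The Brascamp--Lieb inequality \cite{BL} implies that a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succeq aI$ and $a>0$, satisfies $\Var\bar f\le a^{-1}\E\|\nabla\bar f\|^2$. By \eqref{eq:psi} and \eqref{eq:polytope}, this applies to $v_A$ with $a=1-h^2$. Adding the two parts of the variance proves Lemma~\ref{lem:convex}, with $\Gamma_k=(1+o(1))G_k$. \EndOfProof

\subsubsection{Repairing a defect}

To prove Lemma~\ref{lem:repair}, we need a one-dimensional estimate, which is proved in Appendix~\ref{app:hardy}.

\begin{lemma}
\label{lem:hardy}
For all $a,\theta>0$ there is a $\delta>0$ such that the following holds for the Poisson distribution $p$ with any sufficiently large mean $\rho$. If $x'\in\{0,\dots,s\}$, $|x'-\rho|\le a\sqrt\rho$, $0\le w\le1$ and $\sum_{x\le s}w(x)p(x)\le\delta$, then for all $g$,
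\[
\sum_{x\le s}w(x)p(x)\bigl(g(x)-g(x')\bigr)^2\le\theta\rho\sum_{y<s}p(y)\bigl(g(y+1)-g(y)\bigr)^2 .
\]
\end{lemma}

A \emph{move} at class $k$ replaces $\omega_k$ by a sample from $P_k$ conditioned on $v_k\in T$, for a target interval $T$. There are three kinds.

(H) If $k$ is high, use $T=[-1,1]$.

(L) If $k$ is low and has no high neighbor, use $T=[-M_1-2,-M_1-1]$.

(T) If link $l$ is tight and contains no high or low class, let $k$ be the first class of $l$ and use the same interval as in (L).

Each move removes the flaw concerned, creates no flaw and preserves $Bx\le c$. Indeed, (H) lowers both $u_k$ and $v_k$. So does (T), because $v_k>-M_1$ before the move by (F2), and afterwards $l$ is not tight, again by (F2). For (L), apply (F2) to the links that contain $k$.

We regard a move as a sub-Markov kernel $R$, which vanishes where its condition fails. There are at most $D+2$ such kernels for each class. We claim that the parameters can be chosen so that each move at $k$ satisfies
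\begin{gather}
\PP R\le e^{-M}\PP,\label{eq:move1}\\
\iint\PP(d\omega)R(\omega,d\omega')\bigl(f(\omega)-f(\omega')\bigr)^2\le\theta\cE_k(f).\label{eq:move2}
\end{gather}

Fix $\omega_{-k}$, and let $Y$ be the set of $\omega_k$ for which $Bx\le c$ and the condition of the move holds. Since the move preserves the constraints, \eqref{eq:move1} follows if $P_k(Y)\le e^{-M}P_k(v_k\in T)$. Inequality \eqref{eq:move2} follows from Lemma~\ref{lem:hardy} if $P_k(Y)\le\delta$. Here we take $w(x)=P_k(Y|x_k=x)$, let $s$ be the largest feasible value of $x_k$, and let $x'$ be its value after the move.

For (H), we have $P_k(Y)\le\Phi(1-M)$, while $P_k(v_k\in T)\ge1/4$ and we may take $a=2$. Both requirements hold for large $M$. Once $M$ is fixed, the target interval of (L) and (T) has free probability bounded away from zero, and we may take $a=M_1+3$. For (L), we have $P_k(Y)\le\Phi(1-M_2)$, which is small enough for large $M_2$. For (T), fact (F1) gives $-\eta\le s_l(v)<\eta$ on $Y$. This confines $v_k$ to an interval of length at most $2\eta$, so that $P_k(Y)\le2\eta$, which is small enough for small $\eta$. The claim follows.

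We now repair a cluster $S$. Fix a spanning tree of $S$ whose edges join classes at distance at most three, and list its classes $k_1,k_2,\dots$ in depth-first order. Stage $i$ consists of three steps:
\begin{itemize}
\item apply (H) to all high classes within distance two of $k_i$;
\item apply (L) to all low classes within distance one of $k_i$;
\item apply (T), one link at a time, to the links containing $k_i$ that are still tight.
\end{itemize}
This order ensures that the condition of each move holds. No flaws are created, so all moves take place at classes that were bad at the start, and these belong to $S$. After stage $i$, class $k_i$ is no longer bad. The final configuration $\omega^S$ therefore has exactly the other defects of $\omega$.

A move changes the status of at most $D^2$ classes. The repair thus takes at least $|S|/D^2$ moves, and its $j$-th move belongs to a stage $i\le D^2j$. In depth-first order, the successive distances between $k_1,\dots,k_i$ sum to at most $6i$. The successive distances between the classes of the first $j$ moves therefore sum to at most $(6D^2+4)j$. Call a sequence of $j$ kernels with this last property \emph{admissible}. Choosing the distances, then the classes and then the kernels, we see that at most $C^j$ admissible sequences of length $j$ have a given first class, or a given last class.

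By \eqref{eq:move1}, each sequence satisfies $\PP R_1\cdots R_j\le e^{-Mj}\PP$. For a given $S$, the first move lies within distance two of $k_1$. The left-hand side of (i) is therefore at most
\[
\sum_{j\ge|S|/D^2}(Ce^{-M})^j\,\E H\le q^{|S|}\,\E H
\]
for large $M$.

For (ii), let $\Delta_j$ be the change of $f$ at the $j$-th move, and use $(\sum_j\Delta_j)^2\le\sum_j2^j\Delta_j^2$. Given $\omega$, a sequence of moves can only arise from the cluster that contains its first class. By \eqref{eq:move1} and \eqref{eq:move2}, a sequence of length $j$ that ends at $k$ thus contributes at most $e^{-M(j-1)}\theta\cE_k(f)$ to $\E\sum_S\Delta_j^2$. The left-hand side of (ii) is therefore at most
\[
\sum_{j\ge1}(2C)^je^{-M(j-1)}\theta\sum_k\cE_k(f),
\]
which is at most $4C\theta\cE(f)$ for large $M$. This proves Lemma~\ref{lem:repair}. \EndOfProof

\subsubsection{Interaction between defects}

It remains to prove Lemma~\ref{lem:weak}. We first bound the size of the weights $W_\alpha$. Apply Lemma~\ref{lem:repair}(i) to functions $H$ of the defect set and the coordinates outside $S^{++}$. By \eqref{eq:mecke} and \eqref{eq:weight}, its left-hand side equals $\E[H\int_{S_\alpha=S}W_\alpha\,d\alpha]$. Hence, almost surely,
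\begin{equation}
\label{eq:small}
\int_{S_\alpha=S}W_\alpha\,d\alpha\le q^{|S|},\qquad\int_{S_\alpha=S}b_\alpha\,d\alpha\le q^{|S|}.
\end{equation}

Next we bound their derivatives. Let $A$ be a set of classes, let $j\notin A$, and suppose that all coordinates of $v$ in $A^+\setminus A$ are at most $M$. Increase $v_j$ by a small $t>0$, keeping it at most $M$. The relative decrease of $Q_A$ is the conditional probability, given that no flaw meets $A$, that some link which contains $j$ and meets $A$ becomes tight.

There are at most $D$ such links. Take one, choose a class $k\in A$ on it, and condition on all other coordinates. By (F2), $v_k$ then has density proportional to $\psi$ on an interval $[-M_2,a]$ with $-M_1\le a\le M$. The link can become tight only if $v_k\ge a-D^2t$. By \eqref{eq:psi}, $\ln\psi$ is $(M_1+2)$-Lipschitz on $[a-1,a]\subseteq[-M_2,a]$, so the conditional density is at most $CM$ on $[a-1,a]$. The relative decrease of $Q_A$ is thus at most $CMt$.

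It follows that $\ln Q_A$ is $CM$-Lipschitz in each coordinate. This applies to the numerator and the denominator of $W_\alpha$, since the classes in $S_\alpha^+\setminus S_\alpha$ are not high. Hence
\begin{equation}
\label{eq:lipschitz}
|\partial_jW_\alpha|\le CM\,W_\alpha\,\ind{\dist(j,S_\alpha)=3}.
\end{equation}

Let $\Psi=\int g_\alpha W_\alpha\,d\alpha$, which depends only on $v$. By \eqref{eq:lipschitz}, the Cauchy--Schwarz inequality, \eqref{eq:small} and \eqref{eq:sigma},
\[
(\partial_j\Psi)^2\le CM^2\sigma\int_{\dist(j,S_\alpha)=3}\frac{g_\alpha^2W_\alpha}{|S_\alpha|}\,d\alpha .
\]
At most $C|S|$ classes lie at distance three from $S$. Summing over $j$ and applying the Brascamp--Lieb inequality under $\PP^\Xi$ gives
\begin{equation}
\label{eq:variance}
\Var^\Xi\Psi\le CM^2\sigma\int b_\alpha g_\alpha^2\,d\alpha .
\end{equation}

Call $\alpha$ and $\alpha'$ \emph{near} if their clusters are within distance five. By \eqref{eq:far}, the double integral in Lemma~\ref{lem:weak} equals
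\[
\Var^\Xi\Psi+\iint_{\text{near}}\bigl(b_{\alpha\alpha'}-\E^\Xi[W_\alpha W_{\alpha'}]\bigr)g_\alpha g_{\alpha'}\,d\alpha\,d\alpha'.
\]
Let $V_{\alpha\alpha'}$ be either $b_{\alpha\alpha'}$ or $\E^\Xi[W_\alpha W_{\alpha'}]$. Both are symmetric and nonnegative. Applying \eqref{eq:small} to $\Xi+\alpha$ in the first case, and to $\Xi$ in the second, we find that
\[
\int_{\alpha'\text{ near }\alpha}|S_{\alpha'}|\,V_{\alpha\alpha'}\,d\alpha'\le\sigma|S_\alpha|\,b_\alpha .
\]
Since
\[
2|g_\alpha g_{\alpha'}|\le g_\alpha^2\frac{|S_{\alpha'}|}{|S_\alpha|}+g_{\alpha'}^2\frac{|S_\alpha|}{|S_{\alpha'}|},
\]
the near pairs contribute at most $2\sigma\int b_\alpha g_\alpha^2\,d\alpha$. Finally, $M^2\sigma\le CM^2e^{-M/(2D^2)}$ vanishes as $M\to\infty$. Together with \eqref{eq:variance}, this proves Lemma~\ref{lem:weak}. \EndOfProof

\section{Overload proof}
\label{sec:overload}

We prove Theorem~\ref{thm:overload} by adapting the usual arguments for the hard-core model \cite{DFJ}. What is needed is a comparison with that model which is uniform in $N$.

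Fix a rational $\lambda\in(1,1+\varepsilon/4]$. Given a graph with $K$ vertices, none of them isolated, take a class with $\rho_k=\lambda N$ for each vertex. For each edge, take a link of capacity $2N-1$, of which its two endpoints need one unit per customer. The load is $2\lambda N/(2N-1)\le1+\varepsilon$. In every state, $I(x)=\{k:x_k\ge N\}$ is an independent set.

Let $U_j=\sum_{x=0}^j(\lambda N)^x/x!$. Comparing successive terms gives $U_j\ge\lambda U_{j-1}$ for $j\le N$. We measure all weights in units of $U_{N-1}^K$. For an independent set $I$, the states with $x_k\le N$ on $I$ and $x_k<N$ elsewhere are feasible and have total weight at least $\lambda^{|I|}$.

Conversely, suppose that we can assign two neighbors to each vertex of $I$, with all assigned vertices distinct. If $x_k=N+t$, then both neighbors of $k$ hold at most $N-1-t$ customers. Now
\[
\sum_{t\ge0}\frac{(\lambda N)^{N+t}}{(N+t)!}\frac{U_{N-1-t}^2}{U_{N-1}^3}\le\sum_{t\ge0}\lambda^{t+1}\lambda^{-2t}=\frac{\lambda^2}{\lambda-1}=:\Lambda .
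\]
Dropping all other constraints, we see that the states with $I(x)=I$ have weight at most $\Lambda^{|I|}$. The total weight for all such sets $I$ of size at most $j\le K$ is therefore at most
\begin{equation}
\label{eq:upper}
(e\Lambda K/j)^j .
\end{equation}

\subsection{Slow relaxation}

Choose $\zeta\in(0,1/4]$ with $(e\Lambda/\zeta)^\zeta\le\lambda^{1/4}$. For a suitable $D$, there are arbitrarily large bipartite $D$-regular graphs whose second largest eigenvalue is at most $\zeta D$. By the expander mixing lemma and Tanner's bound \cite{HLW}, these have two properties. An independent set with equally many vertices on both sides has at most $\zeta K/2$ on each. A set of at most $\zeta K/2$ vertices on one side has at least twice as many neighbors.

Call a state \emph{balanced} if $I(x)$ has equally many vertices on both sides. By Hall's theorem and \eqref{eq:upper}, the balanced states have weight at most $\lambda^{K/4}$. For each side, the states in which that side holds the strict majority of $I(x)$ have weight at least $\lambda^{K/2}-1$.

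Let $A$ be the less likely of these two sets of states. Every transition out of $A$ leads to a balanced state, and the total transition rate in any state is at most $4KN$. Taking $f$ to be the indicator of $A$ gives
\[
\trel\ge\frac{\pi(A)/2}{4KN\,\pi(\text{balanced})}\ge\frac{\lambda^{K/2}-1}{8KN\lambda^{K/4}},
\]
which proves (i).

\subsection{Hardness}

Alon et al.\ \cite{AFWZ} showed that, for some $\delta>0$ and all large $\Delta$, it is NP-hard to approximate the independence number of graphs of maximum degree $\Delta$ within a factor $\Delta^\delta$.

Given such a graph, replace each vertex by a triangle, and join two triangles completely if the original vertices were adjacent. The new graph has the same independence number $j$ and maximum degree at most $3\Delta+2$, so that $j\ge K/(3\Delta+3)$. To each vertex of an independent set we can assign the two other vertices of its triangle. Hence
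\[
j\ln\lambda\le\ln\bigl(Z/U_{N-1}^K\bigr)\le j\ln\bigl(3e\Lambda(\Delta+1)\bigr).
\]
If $\kappa\le(\ln\lambda)/(6\Delta+6)$, an approximation of $Z$ within a factor $e^{\kappa K}$ determines $j$ within a factor $O(\ln\Delta)$, with a constant that depends only on $\lambda$. This is less than $\Delta^\delta$ for large $\Delta$, which proves (ii). Taking the larger $D$ and the smaller $\kappa$ from the two parts completes the proof. \EndOfProof

\section{Conclusions}

For sparse loss networks with large capacities, load one separates two kinds of behavior. Up to this load, and throughout the square-root window above it, every network relaxes in at most about one holding time. Both online optimization and approximate computation then take polynomial time. At any fixed higher load, large capacities prevent neither exponentially slow relaxation nor computational hardness.

Several questions remain open. We have not made $N_0$ explicit. The mixing time in \eqref{eq:mixing} is linear in $KN$, whereas we expect it to be logarithmic, which would shorten the transient in Theorem~\ref{thm:online}. It would also be interesting to know whether a bound on the route lengths suffices, without a bound on the number of classes per link.

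\appendix[Remaining proofs]

\subsection{Proof of Theorem \ref{thm:online}}
\label{app:online}

The Jacobian of $m(r)$ is the stationary covariance matrix of $X$. Theorem~\ref{thm:main} with $\varepsilon=1$ gives $\Var(w^{\mathrm T}X)\le2DN\|w\|^2$.

For a lower bound, color the classes with $D^2$ colors so that neighbors differ. Choose a color $A$ with $\|w_A\|^2\ge\|w\|^2/D^2$. Given the other classes, those in $A$ are independent. By Chebyshev's inequality, all neighbors $j$ of $k$ satisfy $X_j\le\rho_j+2D\sqrt{\rho_j}$ with probability at least $1/2$. In that case \eqref{eq:load} shows that $X_k$ is truncated at a level of at least $\rho_k-C\sqrt N$. Its conditional probabilities are then at most $C/\sqrt N$, so its conditional variance is at least $N/C$. Hence $\Var(w^{\mathrm T}X)\ge N\|w\|^2/C$.

With $a=1/(2DN)$, the map $r\mapsto r-a(m(r)-\gamma)$ is therefore $(1-\chi)$-Lipschitz on $\cR$, for some $\chi=\chi(D,\beta)\in(0,1)$. It fixes $\ropt$, and the projection is nonexpansive. By convexity of the square, $E_i=\E\|R^{[i]}-\ropt\|^2$ satisfies
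\[
E_i\le(1-\chi)E_{i-1}+\frac{a^2}{\chi}\E\|\hat X^{[i]}-m(R^{[i-1]})\|^2 .
\]

Fix $n$, and put $t=t^{[n]}$, $\tau_i=e^{\chi i/4}$ and $s=D^2KN+2\ln(Nt)$. Consider period $i\le n$, conditionally on its past. We always have $\|X-m\|^2\le CKN^2$, so the first $\min\{s,\tau_i\}$ time units contribute at most $CKN^2(s/\tau_i)^2$ to the last expectation. By \eqref{eq:mixing}, the rest of the period can be coupled with a stationary trajectory, with failure probability at most $1/(Nt)$. Failure contributes at most $CKN/t$. The stationary trajectory contributes at most $C\trel\sum_k\Var X_k/\tau_i\le CKN/\tau_i$. Thus
\[
E_i\le e^{-\chi}E_{i-1}+CK\Bigl(\frac{1}{N\tau_i}+\frac{s^2}{\tau_i^2}\Bigr).
\]
Since $E_0\le CK$, $(\tau_n/\tau_i)^2=e^{\chi(n-i)/2}$ and $t\le C\tau_n$, iteration gives $E_n\le CK(1/(Nt)+s^2/t^2)$. Finally, $s\le C(KN+\ln t)$. \EndOfProof

\subsection{Proof of Lemma \ref{lem:target}}
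\label{app:target}

Throughout the box we have $B\rho\le c$, and hence $N\le\rho\le DN$. It remains to show that the target is attained.

Suppose that a Poisson variable with parameter $\rho_k$, truncated at $s$, has mean $\rho_k-d$. Its variance is $\rho_k-d-d(s-\rho_k+d)$. As this is nonnegative, $d\le(\rho_k-s)^++\sqrt{\rho_k}$. Given $X_{-k}$, the truncation level of $X_k$ satisfies
\[
\rho_k-s\le1+\sum_{l\ni k}\sum_{j\ne k}B_{l,j}(X_j-\rho_j)^+ .
\]
Since $\E(X_j-\rho_j)^+\le\sqrt{DN}$, we obtain $0\le\rho_k-m_k(r)\le3D^3\sqrt N$.

The partial derivative $m_k(r)-\gamma_k$ of $\ln Z-\gamma^{\mathrm T}r$ is therefore nonpositive where $r_k$ is minimal, and nonnegative where $r_k$ is maximal. At a minimizer over the box, all partial derivatives must then vanish. \EndOfProof

\subsection{Proof of Lemma \ref{lem:bochner}}
\label{app:bochner}

Put $g_\alpha(\Xi)=F(\Xi+\alpha)-F(\Xi)$ and
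\[
\mathcal{L}F(\Xi)=\int b_\alpha g_\alpha(\Xi)\,d\alpha-\sum_{\alpha\in\Xi}g_\alpha(\Xi-\alpha).
\]
This Markov generator has bounded total jump rates, by \eqref{eq:small} and because $|\Xi|\le K$. By \eqref{eq:mecke} it is self-adjoint, with $-\E[F\mathcal{L}F]=\E\int b_\alpha g_\alpha^2\,d\alpha$. Its kernel consists of the constants, because all defects can be removed one at a time.

The second difference $H_{\alpha\alpha'}=g_\alpha(\Xi+\alpha')-g_\alpha(\Xi)$ is symmetric. Expand $\E(\mathcal{L}F)^2$ and apply \eqref{eq:mecke} to each sum. The square of the integral gives the integrand $b_\alpha b_{\alpha'}g_\alpha g_{\alpha'}$, and the cross term gives $-2b_{\alpha\alpha'}g_\alpha(g_{\alpha'}+H_{\alpha\alpha'})$. The square of the sum gives $b_{\alpha\alpha'}(g_\alpha+H_{\alpha\alpha'})(g_{\alpha'}+H_{\alpha\alpha'})$, together with the diagonal term $b_\alpha g_\alpha^2$. By symmetry, these add up to
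\begin{align*}
\E(\mathcal{L}F)^2&=\E\int b_\alpha g_\alpha^2\,d\alpha+\E\iint b_{\alpha\alpha'}H_{\alpha\alpha'}^2\,d\alpha\,d\alpha'\\
&\quad-\E\iint(b_{\alpha\alpha'}-b_\alpha b_{\alpha'})g_\alpha g_{\alpha'}\,d\alpha\,d\alpha'.
\end{align*}
Lemma~\ref{lem:weak} now gives $\E(\mathcal{L}F)^2\ge-(1-\theta)\E[F\mathcal{L}F]$ for bounded $F$, and by density for all square-integrable $F$. Thus $-\mathcal{L}$ has no spectrum in $(0,1-\theta)$, and the lemma follows because $\theta<1/2$. \EndOfProof

\subsection{Proof of Lemma \ref{lem:hardy}}
\label{app:hardy}

Put $\lambda=1+\rho^{-1/2}$, so that $\sum_{i\ge0}\lambda^{-i}\le2\sqrt\rho$. By the Cauchy--Schwarz inequality,
\[
\bigl(g(x)-g(x')\bigr)^2\le2\sqrt\rho\sum_y\lambda^{|x-y|}\bigl(g(y+1)-g(y)\bigr)^2,
\]
where $y$ runs from $\min\{x,x'\}$ to $\max\{x,x'\}-1$. It thus suffices to show that
\[
\Sigma(y):=\sum_xw(x)p(x)\lambda^{|x-y|}\le\tfrac12\theta\sqrt\rho\,p(y),
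\]
where the sum is over $y<x\le s$ if $y\ge x'$, and over $x\le y$ if $y<x'$.

Take $a'>a+1$. If $|y-\rho|>a'\sqrt\rho$, the sum runs away from the mean. Successive values of $p(x)\lambda^{|x-y|}$ then have ratio at most $(\sqrt\rho+1)/(\sqrt\rho+a')$, so that
\[
\Sigma(y)\le p(y)\frac{\sqrt\rho+a'}{a'-1}.
\]
This suffices if first $a'$ and then $\rho$ are large.

If $|y-\rho|\le a'\sqrt\rho$, then $\sqrt\rho\,p(y)$ is bounded below by a positive constant depending on $a'$. On the other hand, the Cauchy--Schwarz inequality gives
\[
\Sigma(y)\le e^{a'}\Bigl(\delta\sum_xp(x)e^{2|x-\rho|/\sqrt\rho}\Bigr)^{1/2}\le Ce^{a'}\sqrt\delta .
\]
This suffices if $\delta$ is small. \EndOfProof

\end{document}
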